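# Age of Information in Downlink Systems: How Far Are Broadcast and Unicast from Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) sends correlated status updates to $N$ user equipments (UEs). Earlier work decides whether broadcast or unicast gives the lower average age of information (AoI). We ask how far both can be from the optimum, and how many multicast groups close the gap. The correlation among UEs is arbitrary. We assume equal update sizes, updates generated at will and independent over time, ideal compression, and a common error-free link without overhead. We first show that the minimum average AoI over all codes, in units of one unicast packet, lies between $\Phi/2+1$ and $3\Phi/2$. Here $\Phi$ is efficiently computable from the joint entropies, and both bounds are attained. We then find the worst-case loss of packet schemes. Any mixture of broadcast and unicast loses a factor $\Theta(N^{1/2})$. With $g$ multicast groups and packets that cannot be paused, the loss is $\Theta(N^{1/(5-2^{2-g})})$, and it is still $\Theta(N^{1/5})$ with unlimited groups. If packets can be paused and resumed, the loss is $\Theta(N^{1/(2g+1)})$ for fixed $g$, and bounded with $O(\log N)$ groups.

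**Index Terms:** Age of information, correlated information, multicast, preemption, submodular functions.

## I. Introduction

In factory automation and vehicular networks, one BS often updates many UEs whose information overlaps. Freshness in such systems is measured by the AoI, the time since the generation of the newest update that a UE holds [1]. Encoding the information of several UEs together saves bits. It also produces a long packet, which is old on arrival and keeps the other UEs waiting.

Tang, Yang, Sadeghi, and Zhou [2] studied the two extremes of this tradeoff, following their comparison of joint and distributed encoding in [3]. They computed the average AoI of broadcast and of round robin unicast. They then chose between the two using the information ratio $\alpha$, the joint information divided by the sum of the individual information.

Other studies optimize over wider classes of schemes. The authors of [4] gave scheduling guarantees for UEs with separate updates, and [5] treated one update wanted by all UEs. Coding across UEs was examined in [6]. Recently, [7] characterized the minimum AoI under linear precoding in a noiseless multi-antenna downlink with separate sources. Correlated sources were scheduled in [8], [9], where correlation changes what an update reveals rather than how long it takes to send.

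Several of our tools come from outside the AoI literature. We use the lexicographically optimal base of Fujishige [10]. Federgruen and Zheng [11] combined such a cost allocation with power-of-two periods for joint replenishment with submodular costs. The rounding of periods follows [12], [13], and the priority rule is that of [14]. Blocking by long messages, randomized schedules, and preemption were analyzed for data broadcast with given messages in [15], [16], and our Lemmas 2 and 3 adapt those ideas. The hidden partition in Theorem 5 is the device of Svitkina and Fleischer [17].

To our knowledge, neither the minimum AoI under arbitrary correlation nor the cost of allowing only broadcast and unicast has been determined. Under the assumptions of Section II, our contributions are as follows.

- We characterize the minimum average AoI over all codes within a factor of three, with sharp constants. The governing quantity $\Phi$ can be far smaller than $\alpha N$.
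- We determine the order of the worst-case loss for every number of multicast groups. For packets that cannot be paused, the exponents are $1/3,1/4,2/9,\ldots\to1/5$, against $1/2$ for broadcast and unicast. Pausing changes them to $1/3,1/5,1/7,\ldots\to0$.
- We show that $1/5$ is also the best approximation exponent for scheduling packets that cannot be paused, given polynomially many entropy queries.

Section II gives the model, and Section III bounds the minimum AoI. Section IV compares transmission schemes. Section V evaluates an example, and Section VI concludes.

## II. System Model

### A. System Description

Let $V=\{1,\ldots,N\}$, $N\ge2$, be the set of UEs. The BS may generate an update $(X_1,\ldots,X_N)$ at any time, and UE $n$ wants $X_n$. Different updates are independent and identically distributed. Every $X_n$ has the same entropy $L_h>0$, as in [2, Sec. IV].

All UEs hear one error-free link, which carries $L_h$ bits per unit time. We assume ideal compression, treat bits as divisible, and neglect processing overhead. Sending the information of a set $S\subseteq V$ therefore takes time

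$$f(S)=H(X_n:n\in S)/L_h. \tag{1}$$

The function $f$ is nondecreasing and submodular, with $f(\{n\})=1$ and $f(V)=\alpha N$.

Generation and decoding times do not depend on the contents of the updates. Let $S_s(t)$ be the set of UEs that have decoded, by time $t$, their part of the update generated at time $s$. Bits sent before time $a$ are independent of the updates generated from $a$ onward. Every causal lossless code thus satisfies

$$\sum_{s\in[a,t]}f(S_s(t))\le t-a,\qquad 0\le a\le t. \tag{2}$$

We call any timetable satisfying (2) a *general scheme*.

### B. Packet Management Strategies

In a *packet scheme*, each packet is addressed to a set $S$ and uses total link time $f(S)$. It carries one update, generated no later than its first bit. The UEs in $S$ decode it when it is complete. The BS may idle or abandon a packet.

An addressed set with at least two UEs is a *group*. Unicast packets are always allowed and do not count as groups. We distinguish two strategies.

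- **Uninterrupted:** every packet occupies one interval of time.
- **Interruptible:** packets may be paused and resumed, and the link may be shared in arbitrarily fine slices.

The preemption in [2] discards a packet and never resumes it. Without errors and overhead, all five strategies of [2] are therefore uninterrupted schemes whose only possible group is $V$.

### C. Formulation of AoI

Let $\Delta_n(t)$ be the AoI of UE $n$, with $\Delta_n(0)=1$. The average AoI of a scheme is

$$\Delta=\limsup_{\tau\to\infty}\frac1{N\tau}\sum_{n=1}^N\int_0^\tau\Delta_n(t)\,dt.$$

Let $\Delta^*$ be its infimum over general schemes. Our lower bounds hold for every realization of a randomized scheme.

The *loss* of a class of schemes is the supremum, over all $f$ with $N$ UEs, of the infimum of $\Delta/\Delta^*$ over the class. We write:

- $\Gamma_{\rm BU}$ for the loss of uninterrupted schemes that use only broadcast and unicast packets;
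- $\Gamma_g$ for the loss of uninterrupted schemes with at most $g$ groups;
- $\Gamma'_g$ for the loss of interruptible schemes with at most $g$ groups.

## III. Closed-form Analysis of Average AoI

We first divide the joint information among the UEs, as in [10]. Put $V_0=\emptyset$. While $V_{b-1}\ne V$, let $V_b$ be a set of largest size that attains

$$y_b=\min_{S\supsetneq V_{b-1}}\frac{f(S)-f(V_{b-1})}{|S\setminus V_{b-1}|}.$$

Let $B_b=V_b\setminus V_{b-1}$, and set $x_n=y_b$ for $n\in B_b$. The vector $x$ can be computed in polynomial time by submodular minimization [18].

Maximality of $V_b$ gives $y_1<y_2<\cdots$. Submodularity gives $f(S\cap V_b)-f(S\cap V_{b-1})\ge y_b|S\cap B_b|$. Summing over $b$, and writing $x(S)=\sum_{n\in S}x_n$, we obtain

$$x(S)\le f(S)\ \text{ for all }S,\qquad x(S)=f(S)\ \text{ if }S=\{n:x_n\le z\}\text{ for some }z. \tag{3}$$

Also $1/N\le x_n\le1$. We define

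$$\sigma=\sum_{n=1}^N\sqrt{x_n},\qquad \Phi=\frac{\sigma^2}{N},$$

so that $1\le\Phi\le\alpha N$.

**Theorem 1.** For every $f$,

$$\frac{\Phi}{2}+1\le\Delta^*\le\frac{3\Phi}{2}.$$

*Proof:* See Appendix A. ∎

Neither coefficient can be improved. If all UEs want the same information, both bounds equal $3/2$. If their information is independent, then $\Phi=N$ and round robin attains $N/2+1$.

Broadcast with zero waiting has AoI $3\alpha N/2$ [2]. Theorem 1 shows that $\alpha N$ can be replaced by $\Phi$ in this expression. The next corollary gives one case where this changes nothing and one where it changes the order.

**Corollary 1.**

(a) If $f(S)\ge\alpha|S|$ for all $S$, broadcast has AoI at most $3\Delta^*$. This holds whenever $f(S)$ depends only on $|S|$.

(b) Let $k\ge2$. Suppose that $k^2$ UEs want one common variable and $k$ further UEs each want an independent variable. Then $\Delta^*=3-2/(k+1)$.

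*Proof:* In (a), $x_n=\alpha$ for all $n$, so $\Phi=\alpha N$. If $f(S)$ depends only on $|S|$, it is concave in $|S|$, which gives the hypothesis.

In (b), $x_n=k^{-2}$ on the first set and $x_n=1$ on the second, so $\Phi=4k/(k+1)$. Alternate a packet for the first set with a round robin unicast in the second. The two sets have average ages $2$ and $k+1$. The overall average is $\Phi/2+1$, which meets Theorem 1. ∎

## IV. Transmission Scheme Selection

### A. Broadcast and Unicast

**Theorem 2.** For all $N$, $\ \sqrt N/288\le\Gamma_{\rm BU}\le\frac32\sqrt N$.

*Proof:* See Appendix C. ∎

The lower bound covers every way of interleaving broadcast and unicast packets. It therefore covers every rule for choosing between the two schemes.

### B. Multicast with Uninterrupted Packets

We group the UEs by their shares $x_n$. Given thresholds $0<G_1\le\cdots\le G_g$, put $G_0=1$, $A_0=\emptyset$, and

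$$A_i=\{n:\sigma\sqrt{x_n}\le\Phi G_i\},\qquad 1\le i\le g.$$

The *threshold partition* consists of the nonempty sets $A_i\setminus A_{i-1}$ and the singletons outside $A_g$. By (3), $f(A_i)=x(A_i)\le(\Phi G_i/\sigma)\sigma$. Each UE outside $A_i$, $i\ge1$, contributes more than $\Phi G_i/\sigma$ to $\sigma$. Hence

$$f(A_i)\le\Phi G_i,\qquad |V\setminus A_i|\le N/G_i,\qquad 0\le i\le g. \tag{4}$$

With suitable thresholds, this partition is optimal in order.

**Theorem 3.** Let $\theta_g=1/(5-2^{2-g})$ and $\theta_\infty=1/5$. There are absolute constants $c,C>0$ such that, for all $N$ and all $g\in\{1,2,\ldots,\infty\}$,

$$cN^{\theta_g}\le\Gamma_g\le CN^{\theta_g}.$$

*Proof:* See Appendix D. ∎

Replacing the broadcast group by one well-chosen group thus lowers the exponent from $1/2$ to $1/3$. Further groups help less and less, because each long packet delays all other UEs.

**Corollary 2.** $\Gamma_g=O(\Gamma_\infty)$ if and only if $g\ge\log_2\log_2N-O(1)$.

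*Proof:* We have $N^{\theta_g-1/5}=N^{4/(5(5\cdot2^g-4))}$. This is bounded exactly when $2^{-g}\log N$ is bounded. ∎

### C. Multicast with Interruptible Packets

**Theorem 4.** For all $N$ and every finite $g\ge1$,

$$\frac{N^{1/(2g+1)}}{96(g+1)^2}\le\Gamma'_g\le3(g+1)^2N^{1/(2g+1)}.$$

Moreover, $\Gamma'_g\le24$ whenever $g\ge\frac12\log_2N+1$.

*Proof:* See Appendix E. ∎

In the worst case, two interruptible groups therefore do as well, in order, as unlimited uninterrupted groups.

### D. Complexity of Group Selection

For a given $f$, let $\Delta_{\rm un}$ be the infimum of the AoI over all uninterrupted schemes. One might hope to approach at least this weaker benchmark efficiently.

**Theorem 5.** Suppose that $f$ is accessed through queries for its values.

(a) A polynomial-time algorithm finds a randomized uninterrupted scheme whose AoI is almost surely $O(N^{1/5})\Delta^*$, and hence $O(N^{1/5})\Delta_{\rm un}$.

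(b) Fix $d>0$. Consider any randomized algorithm that makes at most $N^d$ queries and outputs an uninterrupted scheme with at most $N^d$ groups. For all large $N$, there is an $f$ on which, with probability at least $1/2$, its AoI is

$$\Omega\!\left(\frac{N^{1/5}\log\log N}{\log N}\right)\Delta_{\rm un}.$$

*Proof:* See Appendix F. ∎

## V. Numerical Results

The table evaluates the system of Corollary 1(b) from the closed forms, without simulation. The unicast column is the zero-waiting value $N/2+1$ of preemption in buffer, from [2, Cor. 1].

| $N$ | $\alpha$ | $\Phi$ | Broadcast | Unicast | $\Delta^*$ |
|---|---|---|---|---|---|
| 12 | 1/3 | 3.00 | 6 | 7 | 2.50 |
| 110 | 1/10 | 3.64 | 16.5 | 56 | 2.82 |
| 10100 | 1/100 | 3.96 | 151.5 | 5051 | 2.98 |

The better of the two schemes already loses a factor $2.4$ with twelve UEs. A symmetric system with the same $N$ and $\alpha$ as the last row has $\Phi=101$, and so $\Delta^*\ge51.5$. The information ratio therefore does not determine even the order of the minimum AoI.

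## VI. Conclusion

For equal-size updates on an ideal common link, $\Phi$ determines the minimum average AoI within a factor of three. Broadcast and unicast can miss this minimum by a factor of order $\sqrt N$. Uninterrupted multicast reduces the worst-case loss to order $N^{1/5}$ and no further, while pausing and resuming packets makes it bounded. We have not optimized the constants in Theorems 2–4, and we have not treated block errors or unequal link rates.

## Appendix A: Proof of Theorem 1

**Lemma 1.** If UE $n$ decodes $K_n$ updates in $[0,\tau]$, then

$$\frac1\tau\int_0^\tau\Delta_n(t)\,dt\ge1+\frac{\tau}{2(K_n+1)}.$$

*Proof:* By (2) with $a=s$, an update has age at least $1$ when it is decoded. The decoding times cut $[0,\tau]$ into at most $K_n+1$ intervals. An interval of length $Y$ contributes at least $Y+Y^2/2$ to the integral. Convexity gives the claim. ∎

*Lower bound.* By (2) and (3), $\sum_nx_nK_n=\sum_sx(S_s(\tau))\le\tau$. The Cauchy–Schwarz inequality gives

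$$\sum_n\frac1{K_n+1}\ge\frac{\sigma^2}{\sum_nx_n(K_n+1)}\ge\frac{\sigma^2}{\tau+f(V)}.$$

Averaging Lemma 1 over $n$ and letting $\tau\to\infty$ gives $\Delta\ge1+\Phi/2$.

*Upper bound.* Fix $\omega\in[0,1)$. Let $Q_b$ be the least number of the form $2^{j+\omega}$, $j\in\mathbb Z$, with $Q_b\ge\sqrt{y_b}$. Define

$$r_b=\frac{Q_b}{\sqrt{y_b}},\qquad p_b=\frac{|B_b|\sqrt{y_b}}{\sigma},\qquad Z=\sum_b\frac{p_b}{r_b},\qquad P_b=\sigma ZQ_b.$$

Then $\sum_bp_b=1$, and $P_b$ is an integer multiple of $P_a$ whenever $a\le b$.

The BS generates an update at each multiple of $P_1$. *Layer* $b$ of an update describes the information of $B_b$ given that of $V_{b-1}$. Its length is $f(V_b)-f(V_{b-1})=|B_b|y_b$. The BS releases layer $b$ at each multiple of $P_b$. It always sends the pending layer of smallest index, pausing the others.

The load of layer $b$ is $\ell_b=|B_b|y_b/P_b=p_b/(Zr_b)$. Hence $\bar\ell_b=\sum_{a\le b}\ell_a\le1$.

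We claim that the layer $b$ released at $kP_b$ is complete by $kP_b+\bar\ell_bP_b$. We use induction on $b$ and then on $k$. By the hypothesis and the divisibility of the periods, no earlier layer of index at most $b$ is pending at $kP_b$. The layers of index at most $b$ released in $[kP_b,(k+1)P_b)$ have total length $\bar\ell_bP_b$. Within this window, the link sends only these layers as long as layer $b$ is pending. The claim follows.

The lower layers of the same update finish before layer $b$, so the UEs in $B_b$ can then decode. The scheme satisfies (2), since the UEs in $V_b$ have all decoded an update only after link time $f(V_b)$ has been spent on it. The average AoI in $B_b$ is at most $(\frac12+\bar\ell_b)P_b$. Since $|B_b|P_b/N=\Phi Zr_bp_b$,

$$\Delta\le\Phi\sum_{a,b}p_ap_b\frac{r_b}{r_a}\left(\frac12+\mathbf 1\{a\le b\}\right). \tag{5}$$

Now let $\omega$ be uniform. Then $\log_2r_a$ is uniform on $[0,1)$, and $\log_2r_b$ is its shift modulo $1$ by a constant $\varphi\in[0,1)$. The ratio $r_b/r_a$ equals $2^\varphi$ with probability $1-\varphi$, and $2^{\varphi-1}$ otherwise. Therefore

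$$\mathbb E[r_b/r_a]=2^\varphi(1-\varphi/2)\le(1+\varphi)(1-\varphi/2)\le9/8.$$

The mean of the right side of (5) is thus at most

$$\Phi\Big(\tfrac32\sum_bp_b^2+\tfrac94\sum_{a<b}p_ap_b\Big)\le\tfrac32\Phi\Big(\sum_bp_b\Big)^2=\tfrac32\Phi.$$

Some $\omega$ does at least as well as the mean. ∎

## Appendix B: Tools for Packet Schemes

**Lemma 2.** Let $B$ be a set of $m$ UEs and let $F\in(0,\infty]$. Suppose that every set $S$ addressed by a packet scheme satisfies $f(S)\ge\min\{|S\cap B|,F\}$. Then

$$\Delta\ge\frac18\min\left\{\frac{m^2}N,\frac{mF}N\right\}.$$

If the scheme is uninterrupted, then also

$$\Delta\ge\frac18\min\left\{\frac{m^2}N,F\sqrt{\frac mN}\right\}.$$

*Proof:* Fix $\tau\ge m$, and let $\bar\Delta$ be the AoI averaged over all UEs and over $[0,\tau]$. Let $\nu\tau$ be the number of completed packets of length at least $F$. Every other packet serves at most as many UEs of $B$ as its length. So the UEs in $B$ decode at most $\nu\tau m+\tau$ times in total. Lemma 1 and convexity give

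$$\bar\Delta\ge\frac{m^2}{2N(\nu m+2)}.$$

If $\nu m\le2$, this is at least $m^2/(8N)$. Otherwise it is at least $m/(4N\nu)$, and $\nu\le1/F$ yields the first claim.

In an uninterrupted scheme, no UE decodes while a packet is being sent, so $\bar\Delta\ge\nu F^2/2$. The geometric mean of this bound and $m/(4N\nu)$ is $F\sqrt{m/(8N)}$. This gives the second claim. ∎

**Lemma 3.** For a partition $(D_j)_{j\ge1}$ of $V$, write $m_j=|D_j|$, $f_j=f(D_j)$, and

$$W=\sum_j\sqrt{m_jf_j},\qquad \Psi=\sum_jf_j\sqrt{m_j/N}.$$

Addressing only the sets $D_j$, an interruptible scheme achieves $\Delta=3W^2/(2N)$. An uninterrupted scheme achieves

$$\Delta\le\frac{W^2}N+\frac{3\Psi}2+\frac12.$$

*Proof:* For the first scheme, give $D_j$ the share $\sqrt{m_jf_j}/W$ of the link and send fresh packets back to back. Each packet lasts $W\sqrt{f_j/m_j}$, and the average AoI in $D_j$ is $3/2$ times this duration.

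For the second scheme, define

$$1/\nu_j=W\sqrt{f_j/m_j}+f_j\sqrt{N/m_j}.$$

Then $\sum_{j\ge1}\nu_jf_j\le1$. Add an idle step with length $f_0=1$ and $\nu_0=1-\sum_{j\ge1}\nu_jf_j$. Choose steps independently, with probabilities $q_j$ proportional to $\nu_j$. Step $j\ge1$ sends a fresh packet to $D_j$. The step length $T$ satisfies $\mathbb E[T]=q_j/\nu_j$.

In the stationary regime, the AoI of $D_j$ at the start of a step is the total length of the preceding steps, back to and including the last step $j$. By Wald's identity, its mean is $\mathbb E[T]/q_j=1/\nu_j$. It is independent of the current step. By the ergodic theorem, the average AoI in $D_j$ is almost surely

$$\frac1{\nu_j}+\frac{\mathbb E[T^2]}{2\mathbb E[T]}=\frac1{\nu_j}+\frac12\sum_{i\ge0}\nu_if_i^2.$$

Finally, $\sum_{j\ge1}m_j/(N\nu_j)=W^2/N+\Psi$ and $\sum_{i\ge0}\nu_if_i^2\le\Psi+1$. ∎

*Block systems.* Our lower bounds split $V$ into blocks $C_i$ with sizes $m_i$ and positive integer ranks $F_i$, and take

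$$f(S)=\sum_i\min\{|S\cap C_i|,F_i\}.$$

This is an entropy function. For each block, draw an independent uniform polynomial of degree less than $F_i$ over a large finite field. Let the UEs of that block want its values at distinct points. Lemma 3 gives

$$\Delta^*\le\frac3{2N}\Big(\sum_i\sqrt{m_iF_i}\Big)^2. \tag{6}$$

**Lemma 4.** Consider a block system with blocks $C_0,\ldots,C_g$ and $F_1\le\cdots\le F_g$, and put $F_{g+1}=\infty$. For every packet scheme with at most $g$ groups, there is an $i\in\{0,\ldots,g\}$ such that the hypothesis of Lemma 2 holds with $B=C_i$ and $F=F_{i+1}$.

*Proof:* Define the *type* of a set $S$ as the largest $j$ with $|S\cap C_j|>F_j$, if there is one. Singletons have no type. There are $g+1$ indices, so some index $i$ is not the type of any group.

Let $S$ be an addressed set. If $|S\cap C_i|\le F_i$, then $f(S)\ge|S\cap C_i|$. Otherwise $S$ has a type $j>i$, and $f(S)\ge F_j\ge F_{i+1}$. ∎

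## Appendix C: Proof of Theorem 2

Broadcast has AoI $\frac32x(V)\le\frac32\sigma=\frac32\sqrt{N\Phi}$. Theorem 1 gives $\Delta^*\ge\sqrt\Phi$, which proves the upper bound.

Every loss is at least $1$, so for the lower bound we may assume $N\ge6$. Take $m_1=F_1=\lceil\sqrt N\rceil$, $m_0=N-m_1\ge N/2$, and $F_0=2$. By (6), $\Delta^*\le\frac32(\sqrt2+2)^2<18$.

A broadcast packet has length at least $\sqrt N$. Lemma 2 therefore applies with $B=C_0$ and $F=\sqrt N$. It gives $\Delta\ge\frac18\min\{N/4,\sqrt{N/2}\}\ge\sqrt N/16$. ∎

## Appendix D: Proof of Theorem 3

For finite $g$, put

$$\rho=N^{\theta_g},\qquad e_i=2-2^{1-i},\qquad w_g=\rho^{2^{-g}}=N^{1/(5\cdot2^g-4)},$$

and let $w_\infty=1$. Then

$$e_{i+1}=1+\frac{e_i}2,\qquad \frac N{\rho^{e_g}}=\sqrt{N\rho},\qquad N^{\theta_g}=N^{1/5}w_g^{4/5}.$$

The sequence $w_g$ decreases to $1$ and satisfies $w_g\le w_{g+1}^3$.

*Step 1: upper bound when $w_g\ge4$.* Here $\rho\ge4^{2^g}\ge16^g$. Use the threshold partition with $G_i=16^{i-g}\rho^{e_i}\ge1$ for $1\le i\le g$. For these $i$,

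$$\frac{G_i}{G_{i-1}}\le\frac{G_i}{\sqrt{G_{i-1}}}\le4^{1+i-g}\rho.$$

By (4), the $i$th group has at most $N/G_{i-1}$ UEs and length at most $\Phi G_i$. There are at most $N/G_g=\sqrt{N\rho}$ singletons outside $A_g$. Hence

$$W\le\sum_{i=1}^g\sqrt{\frac{N\Phi G_i}{G_{i-1}}}+\sqrt{N\rho}\le5\sqrt{N\Phi\rho},$$

$$\Psi\le\sum_{i=1}^g\frac{\Phi G_i}{\sqrt{G_{i-1}}}+\sqrt\rho\le\frac{19}3\Phi\rho.$$

Lemma 3 and Theorem 1 give $\Delta\le35\Phi\rho\le70\rho\Delta^*$.

*Step 2: lower bound when $w_g\ge4$.* For $1\le i\le g$, take

$$F_i=\left\lceil4^{g-i}\rho^{e_i}\right\rceil,\qquad m_i=\left\lfloor\frac N{16^{g-i}\rho^{e_i}}\right\rfloor.$$

Let $C_0$ contain the remaining UEs, with $F_0=2$. Since $\sum_{i\ge1}m_i\le16N/(15\rho)$ and $\rho\ge16$, we have $m_0\ge N/2$. Since $\rho^{e_{i+1}-e_i}=\rho^{2^{-i}}\ge4$ for $1\le i<g$, the ranks $F_1,\ldots,F_g$ are nondecreasing.

We have $m_0F_0\le2N$ and $m_iF_i\le2\cdot4^{i-g}N$ for $i\ge1$. So (6) gives $\Delta^*\le27$.

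For $1\le i\le g$,

$$\rho^{e_g-e_i}=w_g^{2(2^{g-i}-1)}\ge16^{g-i}.$$

The number inside the floor defining $m_i$ is therefore at least $\sqrt{N\rho}\ge1$, and $m_i$ is at least half of that number. It follows that

$$\frac{m_i^2}N\ge\frac\rho4\quad(i\le g),\qquad F_{i+1}\sqrt{\frac{m_i}N}\ge\frac\rho{4\sqrt2}\quad(i<g).$$

Both inequalities also hold for $i=0$, because $m_0\ge N/2$ and $F_1\ge\rho$. By Lemmas 4 and 2, every uninterrupted scheme with at most $g$ groups has $\Delta\ge\rho/48$. Thus $\Gamma_g\ge\rho/1296$.

*Step 3: lower bound for unlimited groups.* Take two blocks, with $m_1=\lfloor N^{3/5}\rfloor$, $F_1=\lceil N^{2/5}\rceil$, $m_0=N-m_1$, and $F_0=2$. By (6), $\Delta^*\le12$.

Every set satisfies the hypothesis of Lemma 2 with $B=C_1$ and $F=F_1$. Every uninterrupted scheme therefore has

$$\Delta\ge N^{1/5}/32. \tag{7}$$

Thus $\Gamma_\infty\ge N^{1/5}/384$.

*Step 4: the case $w_g<4$, including $g=\infty$.* Now $N^{\theta_g}\le4N^{1/5}$, so $\Gamma_g\ge\Gamma_\infty$ gives the lower bound.

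For the upper bound, first suppose $w_1<4$. Then $N<4096$, and broadcast gives $\Gamma_g\le96$ by Appendix C. Otherwise, let $h<g$ be the largest index with $w_h\ge4$. Then $w_h\le w_{h+1}^3<64$, and Step 1 gives

$$\Gamma_g\le\Gamma_h\le70\cdot64^{4/5}N^{1/5}\le2000N^{\theta_g}.\qquad∎$$

## Appendix E: Proof of Theorem 4

Put $\rho=N^{1/(2g+1)}$, so that $N/\rho^g=\sqrt{N\rho}$.

*Upper bound.* By (4), the threshold partition with $G_i=\rho^i$ has $W\le(g+1)\sqrt{N\Phi\rho}$. Lemma 3 and Theorem 1 give $\Delta\le3(g+1)^2\rho\Delta^*$.

*Lower bound.* The claim is trivial if $\rho<3$. Otherwise, take $F_i=\lceil\rho^i\rceil$ and $m_i=\lfloor N/\rho^i\rfloor$ for $1\le i\le g$. Let $C_0$ contain the remaining UEs, with $F_0=2$.

For $0\le i\le g$, we have $m_i\ge N/(2\rho^i)$ and $m_iF_i\le2N$. So (6) gives $\Delta^*\le3(g+1)^2$. Moreover, $m_i^2/N\ge\rho/4$ and $m_iF_{i+1}/N\ge\rho/2$. Lemmas 4 and 2 give $\Delta\ge\rho/32$.

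*Bounded loss.* The sets

$$D_j=\{n:2^{-j-1}<\sqrt{x_n}\le2^{-j}\},\qquad 0\le j\le\tfrac12\log_2N,$$

partition $V$. Put $d_j=2^{-j}|D_j|$, so that $\sum_jd_j\le2\sigma$. Applying (3) to $\bigcup_{i\ge j}D_i$ gives $f(D_j)\le\sum_{i\ge j}2^{-i}d_i$. By the Cauchy–Schwarz inequality,

$$W\le\sum_j\Big(d_j\sum_{i\ge j}2^{j-i}d_i\Big)^{1/2}\le\Big(\sum_jd_j\Big)^{1/2}\Big(2\sum_id_i\Big)^{1/2}\le2\sqrt2\,\sigma.$$

Lemma 3 gives $\Delta\le12\Phi\le24\Delta^*$. ∎

## Appendix F: Proof of Theorem 5

For (a), compute $x$ and use the scheme from Steps 1 and 4 of Appendix D with $g=\infty$.

For (b), let $f^0$ be the system of Step 3 in Appendix D, and write $F=F_1$. Place each UE of $C_1$ independently and uniformly in one of $F$ classes $H_1,\ldots,H_F$. Let $k$ be the least positive integer with $(k+1)!\ge4N^{d+1}$, so that $k=O(\log N/\log\log N)$. Define

$$f^1(S)=\min\{|S\cap C_0|,2\}+\min\Big\{F,\ \sum_{j=1}^F\min\{|S\cap H_j|,k\}\Big\}\le f^0(S).$$

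This is the rank function of a matroid built from uniform matroids by direct sums and a truncation. Such a matroid is representable over a sufficiently large finite field [19]. Hence $f^1$ is an entropy function of the form (1).

Fix a set $S$, and fix a subset $S'\subseteq S\cap C_1$ of size $\min\{|S\cap C_1|,F\}$. If no class contains more than $k$ members of $S'$, then $f^1(S)=f^0(S)$. Therefore

$$\Pr\big(f^1(S)\ne f^0(S)\big)\le F\binom F{k+1}F^{-(k+1)}\le\frac N{(k+1)!}\le\frac1{4N^d}.$$

Fix the random choices of the algorithm and run it on $f^0$. It queries, or uses as a group, at most $2N^d$ sets. With probability at least $1/2$, the function $f^1$ agrees with $f^0$ on all of them. In that case the algorithm gives the same output on $f^1$, and (7) applies to this output. Averaging over the random choices of the algorithm shows that, for some fixed assignment of classes, its AoI on $f^1$ is at least $N^{1/5}/32$ with probability at least $1/2$.

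For every assignment, apply Lemma 3 to the nonempty sets among $C_0,H_1,\ldots,H_F$. We have $f^1(H_j)\le k$ and $\sum_j\sqrt{|H_j|}\le\sqrt{Fm_1}\le\sqrt{2N}$. Hence $W\le(1+\sqrt k)\sqrt{2N}$ and $\Psi\le2+\sqrt2\,k$. So $\Delta_{\rm un}=O(k)$ for $f^1$, which proves (b). ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] Z. Tang, N. Yang, P. Sadeghi, and X. Zhou, "Age of information in downlink systems: Broadcast or unicast transmission?" arXiv:2210.15078.

[3] Z. Tang, N. Yang, P. Sadeghi, and X. Zhou, "The age of information of short-packet communications: Joint or distributed encoding?" arXiv:2111.02638.

[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803.

[5] J. Zhong, E. Soljanin, and R. D. Yates, "Status updates through multicast networks," arXiv:1709.02427.

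[6] X. Chen and S. Saeedi Bidokhti, "Benefits of coding on age of information in broadcast networks," arXiv:1904.10077.

[7] S. Feng, C. Gong, and W. Zhang, "Age of information in MIMO broadcast channels: A finite-state characterization," arXiv:2612.19837.

[8] V. Tripathi and E. Modiano, "Optimizing age of information with correlated sources," *Proc. ACM MobiHoc*, 2022.

[9] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," arXiv:2509.01926.

[10] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[11] A. Federgruen and Y.-S. Zheng, "The joint replenishment problem with general joint cost structures," *Oper. Res.*, vol. 40, 1992.

[12] R. Roundy, "Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems," *Manage. Sci.*, vol. 35, 1989.

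[13] C.-P. Teo and D. Bertsimas, "Multistage lot sizing problems via randomized rounding," *Oper. Res.*, vol. 49, 2001.

[14] C. L. Liu and J. W. Layland, "Scheduling algorithms for multiprogramming in a hard-real-time environment," *J. ACM*, vol. 20, 1973.

[15] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, vol. 35, 2003.

[16] N. Schabanel, "The data broadcast problem with preemption," *Proc. STACS*, 2000.

[17] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, vol. 40, 2011.

[18] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[19] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
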